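# Maximum welfare & near-optimal individual regret in matching markets with bandit learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people on both sides of a market learn their preferences by trying partners, someone must bear the cost of the trials. Cen and Shah showed that transfers reconcile stability, logarithmic regret for every agent, fairness, and one half of the maximum social welfare. We strengthen their theorem in both welfare and regret. First, in their model, one half can be replaced by any constant below one, even when preferences have ties. Second, we give a transfer rule that is stable and attains the maximum welfare at every step. With $N$ users, $L\le N$ providers and a welfare gap $\Delta>0$, every agent has regret $O(\sqrt{NL}\log^2 N\cdot\log T/\Delta)$. The earlier bound grows as $N^2L$ and as the inverse square of a gap. Ours is optimal up to the factor $\log^2N$ when the two sides have comparable size. The same rule guarantees $O(\sqrt{NT\log T})$ regret with no gap assumption. It asks one member of each pair to insure the other, and chooses the insurer by online load balancing.

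## 1 INTRODUCTION

An experiment in a market is rarely a private matter. If a hospital tries a new resident, the displaced resident moves elsewhere and may displace a third. A few participants can be moved again and again so that others may learn. This raises a question: can a platform always make the best assignment for the market as a whole, while keeping every individual's cost of learning near the unavoidable average?

**Learning with transfers.** We study this question in the model of Cen and Shah (2022). Agents report upper confidence bounds (UCBs) on their preferences. The platform attaches a transfer to every possible pair and runs the Gale–Shapley (GS) algorithm on the resulting payoffs. Their main theorem gives stability, $O(\log T)$ regret for all agents, fairness, and half of the maximum welfare. It is proved with the *balanced transfer*, under which each pair divides its joint value equally.

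**Our focus.** That theorem can lose half of the welfare. Its regret bound is cubic in the size of the market and quadratic in an inverse gap. We ask how much of this is necessary.

**Prices and insurance.** Competitive prices restore full welfare, but they can concentrate regret on a few agents. With $N$ agents per side, we show that they can force one agent's regret to grow as $N^{3/2}\log T$. We therefore add a payment inside each pair: one partner covers the other's uncertainty. No group of agents generates much uncertainty per member, so these payments can be spread almost evenly. This reduces $N^{3/2}$ to $N\log^2N$.

Section 3 gives the model. Section 4 states lower bounds (Proposition 1) and the main result (Theorem 2). Section 5 constructs the three rules behind it.

## 2 RELATED WORK

**Matching markets with bandit learners.** Liu et al. (2020) analyzed GS on UCB reports. Without transfers, later algorithms achieve logarithmic optimal regret for one side of the market (Kong and Li, 2023; Kong et al., 2024), and an inverse-square dependence on the preference gap is unavoidable (Sankararaman et al., 2021). Xu et al. (2026) describe how the exploration schedule divides regret among players under serial dictatorship. We divide it through payments, for arbitrary two-sided preferences.

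**Costs and transfers.** Besides Cen and Shah (2022), the closest work is Jagadeesan et al. (2021). They compute a maximum-weight matching and the prices of Shapley and Shubik (1971) from UCBs. They bound a market-wide measure of instability, both in the worst case and logarithmically. The idea behind our first rule is theirs. Our additions are bounds for each agent, the limits of such prices, and two rules that overcome those limits.

Individual regret is also studied for VCG mechanisms (Kandasamy et al., 2023) and double auctions (Basu and Sankararaman, 2023). Those papers compare with fixed full-information prices, which is a different benchmark from the one used here.

**Social welfare.** Maximizing total reward is a combinatorial semi-bandit problem (Kveton et al., 2015; Combes et al., 2015). Results for that problem control the sum of the regrets, which says little about the largest one. Proposition 1(c) applies the standard lower-bound argument for this sum.

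**Borrowed techniques.** We use the greedy load balancing of Azar et al. (1995), the uniqueness condition of Eeckhout (2000), and a self-bounding inequality as in Zimmert and Seldin (2021). The normalization in Lemma C.2 is familiar from relaxations of the linear ordering problem (Newman and Vempala, 2001). Rounding estimates to stabilize an output appears in Impagliazzo et al. (2022).

## 3 PROBLEM STATEMENT

### 3.1 Setup

There are users $u_1,\dots,u_N$ and providers $p_1,\dots,p_L$, with $N\ge L$ and $N\ge2$. A *pair* $e=(u,p)$ consists of a user and a provider. A matching $M$ gives every provider a distinct user, and $M(a)=\emptyset$ means that $a$ is unmatched. As in Cen and Shah (2022), every agent ranks being unmatched last. All quantities involving $\emptyset$ are zero.

**Bandit learners.** An agent $a$ matched to $a'$ receives a fresh $\sigma^2$-sub-Gaussian reward with unknown mean $\mu(a,a')\ge0$. The rewards of each ordered pair are i.i.d. Rewards within one step may be dependent.

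Every pair starts with at least one sample. Let $n_t(e)$ be its number of samples before step $t$, and let $\hat\mu_t$ be the empirical means. For a fixed $\alpha>2$, agents report the UCBs
$$
\nu_t(a,a')=\hat\mu_t(a,a')+\tfrac12 b_t(a,a'),\qquad b_t(e)=\sqrt{\beta_t/n_t(e)},\qquad \beta_t=8\sigma^2\alpha\log t .
$$
We call $b_t(e)$ the *width* of $e$. It is the same for both members.

**Weights.** For preferences $\psi$, put $w^\psi_{up}=\psi(u,p)+\psi(p,u)$ and $w^\psi(M)=\sum_{e\in M}w^\psi_e$. Write $w=w^\mu$ and $w^t=w^{\nu_t}$. We assume $w_e>0$ for all $e$, which the bound of Cen and Shah also needs in order to be finite. Unlike them, we allow ties.

Let $M^*$ be the first maximizer of $w$ in a fixed order of the matchings. The *welfare gap* is
$$\Delta=w(M^*)-\max_{M\ne M^*}w(M)\ge0 .$$

**Transfers.** A transfer rule satisfies $\mathcal T(a,a';\psi)=-\mathcal T(a',a;\psi)$ and defines payoffs $V=\psi+\mathcal T$. Equivalently, it chooses a split $V(u,p)+V(p,u)=w^\psi_{up}$ for every pair.

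Cen and Shah also allow costs. Like their balanced transfer, all mechanisms in this paper have none. Unrestricted costs could make all matchings equally good, and the welfare requirement would then be empty.

Their rules are *memoryless*: they depend only on the current reports. We also allow rules that use the platform's past matchings, and say when we do so.

### 3.2 Desiderata

Let $M_t$ be the matching chosen at step $t$.

***(a) Stability.*** A pair blocks a matching if both members strictly prefer each other to their assignments. Let $S(V)$ be the set of matchings with no blocking pair. We require $M_t\in S(V(\cdot,\cdot\,;\nu_t))$ for all $t$.

***(b) Low regret.*** Let $S^*=S(V(\cdot,\cdot\,;\mu))$. For a rule that uses the past, we require that $S^*$ depend on neither the step nor the history. Put $U_t(a,a')=\mu(a,a')+\mathcal T(a,a';\nu_t)$. The optimal regret of $a$ is
$$
\bar R(a)=\sum_{t=1}^T\mathbb E\Big[\max_{M\in S^*}U_t(a,M(a))-U_t(a,M_t(a))\Big].
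$$
It is *low* if it is $O(\log T)$.

***(c) Fairness.*** A mechanism is unfair if one agent has regret $O(\log T)$ while another has $\omega(\log T)$. Low regret for all agents therefore implies fairness.

***(d) High social welfare.*** Transfers cancel within pairs, so the reported welfare of $M$ is $w^t(M)$. Welfare is *$\kappa$-high* if $w^t(M_t)\ge\kappa\max_Mw^t(M)$ at every step. For $\kappa<1$ this is required when the reported weights are nonnegative, which the proof of the factor $\frac12$ also uses. Our results for $\kappa=1$ need no sign condition.

## 4 MAIN RESULTS

We first record what cannot be achieved. All proofs are in the Appendix.

**Proposition 1.**

(a) *The balanced transfer does not guarantee $\kappa$-high welfare for any $\kappa>\frac12$.*

(b) *For every $T$, there is a market with distinct weights in $[1,2]$ in which the balanced transfer gives some agent regret at least $\lfloor T/2\rfloor/2$.*

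(c) *Suppose a mechanism has $M^*\in S^*$ and low regret for all agents in every market with a positive gap and independent Gaussian rewards of variance $\sigma^2$. Then for all $N$, $L$ and $\Delta>0$, some such market with gap $\Delta$ has*
$$\liminf_{T\to\infty}\frac{\max_a\bar R(a)}{\log T}\ge\frac{\sigma^2L}{8\Delta}.$$

Better transfers remove the first two obstacles and nearly meet the third.

**Theorem 2.** *Let GS be applied to the reported payoffs at every step.*

(a) *There is a transfer rule, using the current reports and past matchings, that guarantees stability and $1$-high welfare in every market. For every agent and every $T$,*
$$
\bar R(a)\le C\min\Big\{\frac{\alpha\sigma^2\sqrt{NL}\,\log^2N\,\log T}{\Delta},\ \sigma\sqrt{\alpha NT\log T}\Big\}+C\sigma N\log N,
$$
*where $C$ is universal. Thus regret is low and the rule is fair whenever $\Delta>0$.*

(b) *A memoryless rule has the same guarantees, with $N\sqrt L\log N$ in place of $\sqrt{NL}\log^2N$ and with additive term $C\sigma N\sqrt L$.*

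(c) *For every $\kappa\in(0,1)$, a memoryless rule guarantees stability, low regret, fairness and $\kappa$-high welfare in every market, including those with $\Delta=0$.*

Part (c) strengthens the main theorem of Cen and Shah within their class of rules and under weaker assumptions. Part (a) matches Proposition 1(c) up to $O(\log^2N)$ when $N=O(L)$ and $\alpha$ is fixed. None of the rules needs to know $T$ or $\Delta$.

For bounded preferences, the bound of Cen and Shah is $O(N^2L\alpha\sigma^2\log T/\Delta_0^2)$. Here $\Delta_0$ is the least difference between two balanced payoffs of one agent. Neither gap dominates the other in general. If the weights are multiples of $\delta$, each gap is either zero or at least $\delta/2$.

## 5 EXAMPLE SETTINGS

All three rules are built from prices. Given weights $v$ and a number $\pi_a$ for each agent, the *slack* of a pair is $s_{up}=\pi_u+\pi_p-v_{up}$. We call $\pi$ a *price vector* for $(v,M)$ if:

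- $s_e\ge0$ for all pairs, with equality on $M$;
- $\pi_u\ge0$ for all users, with equality if $M(u)=\emptyset$.

By linear programming duality, a price vector exists exactly when $M$ maximizes $v$ (Shapley and Shubik, 1971).

Let $M[v]$ be the first maximizer of $v$. Among its price vectors with $\min_u\pi_u=0$, let $\pi[v]$ maximize the least slack outside $M[v]$, with ties resolved lexicographically. If the maximizer is unique, this least slack is positive by Lemma C.2. In each rule below, GS resolves an agent's indifference in favor of its partner in the matching that the rule computes.

For $\Delta>0$, write
$$\Gamma_T=\frac{8\beta_T\log(L+1)}{\Delta}+7\sigma .$$

### 5.1 Core prices

Let $M=M[w^\psi]$ and $\pi=\pi[w^\psi]$, and set
$$
V(a,a')=\pi_a-\tfrac12s_{aa'}. \tag{1}
$$
The corresponding transfer is the balanced transfer plus $(\pi_a-\pi_{a'})/2$.

**Theorem 3.** *Rule (1) is stable and has $1$-high welfare. Every agent satisfies $\bar R(a)\le2\sqrt{N\beta_TT}+14N\sigma$. If $\Delta>0$, then also $\bar R(a)\le2N\sqrt L\,\Gamma_T+14N\sigma$.*

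Call a mechanism *core-stable* if, for every report $\psi$, it chooses a stable matching $M$ whose payoffs $V(a,M(a))$ form a price vector for $(w^\psi,M)$. No pair can then gain even by negotiating its own transfer. Rule (1) has this property, but the property limits what can be achieved.

**Proposition 4.**

(a) *For each $k\ge2$, there is a market with $N=L=2k$ and $\Delta=1$ in which every core-stable mechanism has $\liminf_T\max_a\bar R(a)/\beta_T\ge k^{3/2}/144$.*

(b) *There is a market with distinct weights and $\Delta=0$ in which every core-stable mechanism has $\max_a\bar R(a)\ge(\frac14-o(1))\sqrt{\beta_TT}$.*

The next two rules keep stability in the sense of Section 3.2. They overcome (a) and (b), respectively.

### 5.2 Prices with insurance

Given a matching $M$, assign rank $j$ to $p_j$ and its partner, and rank $L+1$ to unmatched users. In a pair outside $M$, the member of smaller rank is the *senior* and the other is the *junior*.

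At step $t$, compute $M=M[w^\psi]$ and $\pi=\pi[w^\psi]$. In each pair $e\in M$, one member pays the other the *premium* $b_t(e)$. An agent's *score* is the sum of the premiums it has paid so far, omitting the one partner to whom it has paid the most. The member with the lower score pays, and the provider pays in case of a tie.

Let $c_t(a)$ be the premium paid by $a$, which is zero for all other agents. Set
$$
V(a,a')=\begin{cases}
\pi_a-c_t(a)+c_t(a'), & a'=M(a),\\
\pi_a-\frac12s_{aa'}-c_t(a)-\sigma/t^2, & a\text{ is senior},\\
\pi_a-\frac12s_{aa'}+c_t(a')+\sigma/t^2, & a\text{ is junior}.
\end{cases} \tag{2}
$$
The two payoffs of each pair sum to its reported weight, so this is a transfer rule. Widths and scores are determined by the past matchings.

**Theorem 5.** *Rule (2) is stable, has $1$-high welfare, and has $S^*=\{M^*\}$. Every agent satisfies $\bar R(a)\le6\sqrt{N\beta_TT}+15N\sigma$. If $\Delta>0$, then also*
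$$\bar R(a)\le21\log(6N)\sqrt{NL}\,\Gamma_T+15N\sigma .$$

### 5.3 Rounded prices

Fix $\kappa\in(0,1)$, a rational $\theta$ with $1<\theta\le\min\{2,1/\kappa\}$, and a different prime $q_e$ for each pair. For $x>0$, let $g_e(x)$ be the largest number of the form $\sqrt{q_e}\,\theta^j$, $j\in\mathbb Z$, that is at most $x$. For $x\le0$, let $g_e(x)=x$.

Apply $g$ to each weight, and put $M=M[g(w^\psi)]$ and $\pi=\pi[g(w^\psi)]$. Slacks now refer to the rounded weights. With the remainder $\ell_e=w^\psi_e-g_e(w^\psi_e)\ge0$, set
$$
V(a,a')=\begin{cases}
\pi_a+\frac12\ell_{aa'}, & a'=M(a),\\
\pi_a-\frac12s_{aa'}, & a\text{ is senior},\\
\pi_a-\frac12s_{aa'}+\ell_{aa'}, & a\text{ is junior}.
\end{cases} \tag{3}
$$

**Theorem 6.** *In every market, rule (3) is stable, has $\kappa$-high welfare, has $|S^*|=1$, and gives every agent regret $O(\log T)$.*

## 6 DISCUSSION

**Summary.** Stability, low regret and fairness are compatible with any welfare factor below one. They are compatible with the factor one whenever the efficient matching is unique. If the two sides also have comparable size, every agent's regret can be held within logarithmic factors of the worst-case lower bound.

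**Proof intuition.** Under prices, each agent receives its best reported option, so its regret is at most the width of its own match. Insurance lets the platform charge that width to either partner. Lemma C.3 shows that, in every group, the total width of inefficient matches is at most a common multiple of the group's size. This is the condition under which greedy load balancing succeeds.

Rounding handles ties because UCBs approach the true weights from above. After rounding down, a well-sampled report agrees exactly with the rounded truth.

**Takeaways for matching platforms.** Efficient prices do not by themselves share the cost of learning evenly. Insurance does, but an insurer's reported payoff can be negative at a given step. It therefore relies on the model's assumption that agents prefer to be matched. Rules (1) and (3) give nonnegative reported payoffs on the chosen matching whenever the reported weights are nonnegative.

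**Future work.** We have not determined whether $1$-high welfare and low regret can coexist when $\Delta=0$. Also open are the gap between $L$ and $\sqrt{NL}$ when $N\gg L$, and whether a memoryless rule can match Theorem 5.

# APPENDIX

## A TECHNICAL DETAILS

**Shorthands.** Write $w_{ij}=w_{u_ip_j}$ and $V_t=V(\cdot,\cdot\,;\nu_t)$. Put $\delta_t=\nu_t-\mu$, so that $U_t=V_t-\delta_t$. Let $m_e$ be the number of steps $t\le T$ with $e\in M_t$, and define
$$
G_T=\sum_{t\le T}\big(w(M^*)-w(M_t)\big),\qquad B_e=\sum_{t\le T:\,e\in M_t}b_t(e).
$$
The counts $n_t(e)$ at the steps that use $e$ are distinct positive integers. So the widths at any $m$ of these steps sum to at most $2\sqrt{\beta_Tm}$. With Cauchy–Schwarz, this gives
$$
B_e\le2\sqrt{\beta_Tm_e},\qquad \sum_{e\ni a}B_e\le2\sqrt{N\beta_TT}. \tag{4}
$$

If $\pi$ is a price vector for $(v,M)$, then $v(M)=\sum_a\pi_a$. Hence every matching $M'$ satisfies
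$$
v(M)-v(M')=\sum_{e\in M'}s_e+\sum_{u:\,M'(u)=\emptyset}\pi_u, \tag{5}
$$
and all terms on the right are nonnegative.

**Examples.** When a market is specified by its weights, we take $\mu(u,p)=\mu(p,u)=w_{up}/2$ and one initial sample per pair. A *noiseless* market has deterministic rewards, so $\delta_t=b_t/2$.

## B PROOFS FOR STABILITY RESULTS

**Lemma B.1.** *Suppose that, in every pair $\{a,a'\}$ outside $M$, the senior $a$ has $V(a,a')\le V(a,M(a))$. Then $M\in S(V)$, and GS with ties resolved in favor of $M$ returns $M$. If all these inequalities are strict, then $S(V)=\{M\}$.*

*Proof.* A senior is matched in $M$ and gains nothing by deviating, so $M$ is stable.

Suppose the inequalities are strict, and let $M'\ne M$. Take the least $j$ with $M'(p_j)\ne M(p_j)$, and put $u=M(p_j)$. The pairs of rank below $j$ belong to both matchings. Thus $M'(p_j)$ has rank above $j$, and $M'(u)$ is either $\emptyset$ or has rank above $j$. So $(u,p_j)$ blocks $M'$.

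In general, the same argument applies to the strict preferences obtained by resolving ties. GS returns a matching that is stable for those preferences (Gale and Shapley, 1962), and hence returns $M$. ∎

## C PRELIMINARY RESULTS

Define $z_t(a,a')=\big(|\hat\mu_t(a,a')-\mu(a,a')|-\frac12b_t(a,a')\big)_+$. Then
$$
-z_t(a,a')\le\delta_t(a,a')\le b_t(a,a')+z_t(a,a'). \tag{6}
$$
Let $\bar z_t$ be the sum of $z_t$ over all $2NL$ ordered pairs. Put $Z=\sum_{t\le T}\bar z_t$ and $Z_a=\sum_{t\le T}\sum_{a'}z_t(a,a')$.

**Lemma C.1.** *Under any mechanism, $\mathbb EZ_a\le14N\sigma$, $\ \mathbb EZ\le28NL\sigma$, and $\mathbb P(\bar z_t>0)\le4NLt^{1-\alpha}$.*

*Proof.* Fix an ordered pair, and let $\xi_n$ be the error of the mean of its first $n$ samples. For $x\ge0$,
$$
\mathbb P\big(|\xi_n|>\tfrac12\sqrt{\beta_t/n}+x\big)\le2t^{-\alpha}e^{-nx^2/2\sigma^2}.
$$
The count at step $t$ has at most $t$ possible values. A union bound with $x=0$ gives the last claim. Integrating over $x$ and summing over those values gives $\mathbb Ez_t\le2\sqrt{2\pi}\,\sigma t^{1/2-\alpha}$. Finally, $2\sqrt{2\pi}\sum_{t\ge1}t^{-3/2}<14$. ∎

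The next lemma is deterministic and holds for arbitrary real weights.

**Lemma C.2.** *Let $\Delta>0$, and let $J$ be a set of $k\ge1$ providers. There is a price vector for $(w,M^*)$ such that every user $u$ satisfies*
$$
\sum_{p\in J\setminus\{M^*(u)\}}\frac1{s_{up}}\le\frac{2k\log(k+1)}{\Delta}.
$$

*Proof.* Relabel the users so that $M^*(p_i)=u_i$, and regard $J$ as a set of indices.

**An exchange graph.** Take the complete digraph on $1,\dots,L$ with arc lengths $\gamma_{ij}=w_{jj}-w_{ij}$. If $N>L$, add a node $0$ with $\gamma_{i0}=0$ and $\gamma_{0j}=w_{jj}-\max_{i>L}w_{ij}$.

A simple cycle describes a change to $M^*$. An arc $(i,j)$ gives $p_j$ to $u_i$. An arc $(0,j)$ gives $p_j$ to the unmatched user attaining the maximum above. An arc $(i,0)$ leaves $u_i$ unmatched. The loss in weight equals the length of the cycle, so every cycle has length at least $\Delta$.

**Normalizing the lengths.** Process the arcs one at a time. Decrease each length until the shortest cycle through that arc has length exactly $\Delta$. Negative lengths are allowed. Call the final lengths $d_{ij}\le\gamma_{ij}$, and put $d_{ii}=0$. Every cycle still has length at least $\Delta$, and every arc lies on a cycle of length $\Delta$.

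For $i\ne j$, there is thus a path from $j$ to $i$ of length $\Delta-d_{ij}$ and a path from $i$ to $j$ of length $\Delta-d_{ji}$. Together they form a closed walk, which has length at least $\Delta$. This gives $d_{ij}+d_{ji}\le\Delta$, and the cycle on $i,j$ gives the reverse inequality. Hence
$$d_{ij}+d_{ji}=\Delta .$$
For $i\neq j$, define $\tau_h(i,j)=d_{hi}+d_{ij}-d_{hj}$. Then $\tau_i(i,j)=0$ and $\tau_j(i,j)=\Delta$. For distinct $h,i,j$,
$$
\tau_h(i,j)=d_{hi}+d_{ij}+d_{jh}-\Delta\ge0,\qquad \tau_h(i,j)+\tau_j(i,h)=\Delta. \tag{7}
$$

**The prices.** Put $y_i=\frac1k\sum_{h\in J}d_{hi}$. For every arc,
$$
\gamma_{ij}+y_i-y_j\ge\frac1k\sum_{h\in J}\tau_h(i,j)\ge0. \tag{8}
$$
Shift $y$ by a constant so that $y_0=0$ if $N>L$, and so that $\min_iy_i=0$ otherwise. In the first case, (8) for the arc $(i,0)$ gives $y_i\ge0$.

Set $\pi_{u_i}=y_i$ and $\pi_{p_i}=w_{ii}-y_i$ for $1\le i\le L$, and give the other users price zero. Represent a user $u$ by its node $i$, taking $i=0$ if $u$ is unmatched. For $j\ne i$, the slack $s_{up_j}$ is at least the left side of (8). So $\pi$ is a price vector.

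For any $r$-element set $J'\subseteq J\setminus\{i\}$, (7) and (8) give
$$
\sum_{j\in J'}s_{up_j}\ge\frac1k\sum_{j,h\in J'}\tau_h(i,j)=\frac{\Delta}{k}\Big(r+\binom r2\Big).
$$
The $r$-th smallest of the slacks in the statement is therefore at least $(r+1)\Delta/(2k)$. The claim follows from $\sum_{r=1}^k1/(r+1)\le\log(k+1)$. ∎

**Lemma C.3.** *Suppose that $\Delta>0$ and that $M_t$ maximizes $w^t$ at every step.*

(i) *For any price vector for $(w,M^*)$ with positive slacks outside $M^*$,*
$$G_T\le16\beta_T\sum_{e\notin M^*}1/s_e+2Z .$$

(ii) *There is a random variable $D\ge0$ with $\mathbb ED\le\sqrt{NL}\,\Gamma_T$ such that every set $A$ of $k$ providers and $k'$ users satisfies*
$$
\sum_{e\subseteq A,\ e\notin M^*}B_e\le2D\sqrt{kk'}\le D|A| .
$$

*Proof.* By (5), every price vector for $(w,M^*)$ has $\sum_es_em_e\le G_T$. For any set $E$ of pairs with positive slack, (4) and Cauchy–Schwarz then give
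$$
\sum_{e\in E}B_e\le2\Big(\beta_TG_T\sum_{e\in E}1/s_e\Big)^{1/2}. \tag{9}
$$

(i) Cancel the common pairs in $w^t(M_t)\ge w^t(M^*)$ and apply (6). This gives
$$w(M^*)-w(M_t)\le2\sum_{e\in M_t\setminus M^*}b_t(e)+\bar z_t .$$
Put $H=\sum_{e\notin M^*}1/s_e$. Summing over $t$ and using (9),
$$
G_T\le4\sqrt{\beta_TG_TH}+Z\le\tfrac12G_T+8\beta_TH+Z .
$$

(ii) Put $x=\beta_T\log(L+1)/\Delta$ and $D=\sqrt{2xG_T}$. The case $k=0$ is trivial. Otherwise, apply Lemma C.2 with $J$ equal to the providers in $A$. The sum of $1/s_e$ over the pairs in question is at most $2kk'\log(L+1)/\Delta$, so (9) gives the stated inequality.

Part (i) and Lemma C.2 with all providers give $G_T\le32NLx+2Z$. By Jensen's inequality and Lemma C.1,
$$
\mathbb ED\le\sqrt{NL(64x^2+112x\sigma)}\le\sqrt{NL}\,(8x+7\sigma)=\sqrt{NL}\,\Gamma_T. \qquad ∎
$$

## D PROOFS OF MAIN RESULTS (SECTION 4)

**Proof of Proposition 1.** The balanced transfer gives $V(a,a')=w^\psi_{aa'}/2$.

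(a) For small $\epsilon>0$, take the noiseless market with $w_{11}=1+2\epsilon$, $w_{12}=1+\epsilon$, $w_{21}=1$ and $w_{22}=\epsilon$. At $t=1$ the reports equal $\mu$, and $u_1,p_1$ rank each other first. The welfare ratio is $(1+3\epsilon)/(2+\epsilon)$, which tends to $\frac12$.

(b) Take the noiseless market with $N=2$, $L=1$, $w_{11}=1+\epsilon$ and $w_{21}=1$. Choose $\epsilon>0$ so small that, up to step $T$, the less sampled pair has the larger reported weight whenever the counts differ. The provider then alternates between the users. So $u_1$ is unmatched at $\lfloor T/2\rfloor$ steps and loses at least $\frac12$ at each.

(c) Put $w_{ii}=2\Delta$, $w_{ij}=\frac32\Delta$ for distinct $i,j\le L$, and $w_{ij}=\Delta$ for $i>L$. The gap is $\Delta$, and $G_T\ge\frac\Delta2\sum_{e\notin M^*}m_e$. Each $e\notin M^*$ lies in a unique best matching containing it, which is a swap or a replacement and loses exactly $\Delta$.

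Fix such an $e$, and form a second market by raising both of its means by $\Delta$. This market has a unique optimum, and every matching without $e$ loses at least $\Delta$ in it. Let $\mathbb P$ and $\mathbb P'$ be the two laws of the observations.

Transfers cancel, so $\sum_aU_t(a,M(a))=w(M)$ for every $M$. Hence $\mathbb EG_T\le\sum_a\bar R(a)=O(\log T)$ in both markets. By Markov's inequality,
$$\mathbb P(m_e>T/2)+\mathbb P'(m_e\le T/2)=O(\log T/T).$$
The Bretagnolle–Huber inequality bounds the left side below by $\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. The divergence decomposition gives $\mathrm{KL}(\mathbb P,\mathbb P')=(1+\mathbb Em_e)\Delta^2/\sigma^2$ (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Thus $\liminf\mathbb Em_e/\log T\ge\sigma^2/\Delta^2$.

There are $L(N-1)$ such pairs and $N+L\le4(N-1)$ agents. The claim follows from $\max_a\bar R(a)\ge\mathbb EG_T/(N+L)$. ∎

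**Proof of Theorem 2.** Parts (a), (b) and (c) follow from Theorems 5, 3 and 6, respectively. ∎

## E PROOFS FOR CORE PRICES (SECTION 5.1)

**Proof of Theorem 3.** Under (1), $V(a,M(a))=\pi_a\ge V(a,a')$ for every assignment $a'$ that $a$ can receive. By Lemma B.1, $M_t=M[w^t]$, which gives stability and $1$-high welfare.

For $a'\ne M_t(a)$, (6) gives
$$
U_t(a,a')-U_t(a,M_t(a))\le b_t(a,M_t(a))+z_t(a,M_t(a))+z_t(a,a').
$$
So $\bar R(a)\le\mathbb E[\sum_{e\ni a}B_e+Z_a]$. The first bound follows from (4) and Lemma C.1.

If $\Delta>0$, the slacks of $\pi[w]$ outside $M^*$ are positive, so $S^*=\{M^*\}$. Only steps with $M_t(a)\ne M^*(a)$ then contribute. Apply Lemma C.3(ii) to $a$ together with the whole opposite side. This gives $\sum_{e\ni a,\,e\notin M^*}B_e\le2D\sqrt N$, and the second bound follows. ∎

**Proof of Proposition 4.** By (5), a core-stable mechanism always maximizes the reported weight. Applying this to the report $\mu$ shows that $S^*$ contains a maximizer of $w$. Write $y_t(a)=V_t(a,M_t(a))$.

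**(a) The market.** On the nodes $1,\dots,2k$, call the following arcs *cheap*: $(i,i+1)$ for $i<k$, and $(k,j)$ and $(j,1)$ for $j>k$. Put $\gamma_{ii}=0$, $\gamma_{ij}=1/(k+1)$ on cheap arcs, and $\gamma_{ij}=160$ on the others. Take the noiseless market $w_{ij}=161-\gamma_{ij}$.

The only cycles of cheap arcs are $1\to\dots\to k\to j\to1$, and each has length $1$. So $M^*$ is the diagonal and $\Delta=1$.

The prices $\pi_u=0$, $\pi_p=161$ have slacks $\gamma$, and
$$\sum_{i\ne j}1/\gamma_{ij}\le(3k-1)(k+1)+4k^2/160\le5k^2 .$$
Lemma C.3(i) gives $G_t\le80k^2\beta_t$. Call a step a *mistake* if $M_t\ne M^*$. There are at most $80k^2\beta_t$ mistakes by step $t$, so the widths on $M^*$ tend to zero.

**Cheap cycles are used often.** For large $t$, some $t'\in[t/2,t]$ has $M_{t'}=M^*$. Also $b_t(e)\le(1+o(1))b_{t'}(e)$. Optimality of $M^*$ at step $t'$ therefore gives, for every $M$,
$$
\sum_{e\in M\setminus M^*}b_t(e)\le w(M^*)-w(M)+o(1). \tag{10}
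$$
Apply (10) at $t=T$ to a cheap cycle. One of its $k+1$ arcs has width at most $(1+o(1))/(k+1)$, so for large $T$ there are at least $k^2\beta_T$ mistakes. At most $G_T/160\le k^2\beta_T/2$ of them use an arc that is not cheap. All cheap cycles share node $1$, so at least $k^2\beta_T/2$ mistakes consist of a single cheap cycle.

At a large step $t$, some $j'>k$ has $n_t(u_k,p_{j'})\le1+80k\beta_t\le81k\beta_t$. If the cheap cycle through $j$ is chosen, comparing it with the cycle through $j'$ gives
$$
b_t(u_k,p_j)+b_t(u_j,p_1)\ge\frac1{9\sqrt k}-o(1). \tag{11}
$$

**Four agents pay.** By (10), $w^t(M_t)-w^t(M^*)=o(1)$. Then (5) gives $y_t(u_i)+y_t(p_i)\le w_{ii}+o(1)$. The joint regret of $u_i$ and $p_i$ against $M^*$ at step $t$ is
$$
w_{ii}-y_t(u_i)-y_t(p_i)+\tfrac12b_t(u_i,M_t(u_i))+\tfrac12b_t(p_i,M_t(p_i)).
$$
Add this for $i=1$ and $i=k$. The sum is zero when $M_t=M^*$ and is at least $-o(1)$ at every mistake. By (11), it is at least $1/(18\sqrt k)-o(1)$ when $M_t$ is a cheap cycle. There are $O(\log T)$ mistakes, so the error terms total $o(\log T)$. The four agents therefore have total regret at least $(1-o(1))k^{3/2}\beta_T/36$, which proves (a).

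**(b)** Take the noiseless market with $N=3$, $L=2$ and
$$(w_{11},w_{21},w_{31})=(3,4,1),\qquad(w_{12},w_{22},w_{32})=(2,6,5).$$
The disjoint matchings $P=\{u_1p_1,u_2p_2\}$ and $Q=\{u_2p_1,u_3p_2\}$ have weight $9$, and all others have weight at most $8$. Any other matching can be chosen only if one of its pairs has width at least $\frac12$. This happens at most $24\beta_t$ times by step $t$.

If $P$ is chosen, one of its pairs has no more samples than one of the pairs of $Q$. So $P$ has then been used at most $24\beta_t$ more times than $Q$. The same holds with $P$ and $Q$ exchanged. Thus both are used $t/2+O(\log t)$ times by step $t$, and
$$|w^t(P)-w^t(Q)|=O\big((\log t/t)^{3/2}\big),$$
which is summable.

Choose $M'\in\{P,Q\}\cap S^*$, and let $u$ be the user it leaves unmatched. By (5), $y_t(u)\le w^t(M_t)-w^t(M')$. The right side is at most $2\sqrt{\beta_t}$ when $M_t\notin\{P,Q\}$. Hence $\sum_{t\le T}y_t(u)=O(\log^{3/2}T)$.

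The user $u$ is matched at $T/2-O(\log T)$ steps or more. For $3\le t\le T$, every width is at least $\sqrt{\beta_t/t}\ge\sqrt{\beta_T/T}$. Therefore
$$
\bar R(u)\ge\mathbb E\sum_{t\le T}\big(\tfrac12b_t(u,M_t(u))-y_t(u)\big)\ge\big(\tfrac14-o(1)\big)\sqrt{\beta_TT}. \qquad ∎
$$

## F PROOFS FOR INSURANCE (SECTION 5.2)

Under (2), a senior $a$ has $V(a,a')<\pi_a-c_t(a)\le V(a,M(a))$. By Lemma B.1, the only stable matching is $M[w^\psi]$, for every report and every history. So the rule is stable, has $1$-high welfare, and has $S^*=\{M^*\}$.

Define the *load* $\lambda_t(a)$ as the total premium that $a$ pays before step $t$ on pairs outside $M^*$. Write $\lambda=\lambda_{T+1}$. The platform cannot compute loads because it does not know $M^*$. The next proof shows that scores are an adequate substitute.

**Lemma F.1.** *If $\Delta>0$, then $\max_a\lambda(a)\le7D\log(6N)$, with $D$ as in Lemma C.3.*

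*Proof.* Lemma C.3(ii) gives $B_e\le2D$ for every $e\notin M^*$. If $D=0$, all loads vanish, so assume $D>0$.

Let $\hat\lambda_t(a)$ be the score before step $t$. The score omits the largest amount paid to any one partner, and the load omits the amount paid to $M^*(a)$. If the largest amount went to $M^*(a)$, the two agree. Otherwise that amount is at most $2D$. In both cases,
$$\hat\lambda_t(a)\le\lambda_t(a)\le\hat\lambda_t(a)+2D .$$

Suppose that $a$ pays $a'$ at step $t$ on a pair outside $M^*$. The payer has the lower score and the premium is at most $2D$, so
$$
\lambda(a')\ge\hat\lambda_t(a')\ge\hat\lambda_t(a)\ge\lambda_t(a)-2D\ge\lambda_{t+1}(a)-4D. \tag{12}
$$
For $h\ge0$, let $A_h=\{a:\lambda(a)>h\}$. By (12), any such premium that leaves its payer's load above $h+4D$ is paid between two members of $A_h$. These premiums cover all load in excess of $h+4D$. Hence
$$
3D\,|A_{h+7D}|\le\sum_a\big(\lambda(a)-h-4D\big)_+\le\sum_{e\subseteq A_h,\ e\notin M^*}B_e\le D\,|A_h| .
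$$
So $|A_{7Dj}|\le2N\cdot3^{-j}$. This is below one for $j=\lfloor\log_3(2N)\rfloor+1\le\log(6N)$. ∎

**Proof of Theorem 5.** Only the regret bounds remain. Fix $a$, put $a^*=M^*(a)$, and consider a step with $M_t(a)\ne a^*$. Let $\pi=\pi[w^t]$. By (2) and (6),
$$
U_t(a,a^*)\le\pi_a+c_t(a^*)+\sigma/t^2+z_t(a,a^*).
$$
This includes the case $a^*=\emptyset$, because users have nonnegative prices. We also have
$$
U_t(a,M_t(a))\ge\pi_a-2c_t(a)-z_t(a,M_t(a)).
$$
Indeed, an agent who receives a premium has $V_t=\pi_a+b_t$, which offsets the width in (6). An agent who pays has $V_t=\pi_a-b_t$ and $c_t(a)=b_t$. An unmatched user has payoff and price zero.

At this step, neither $a$ nor $a^*$ is in a pair of $M^*$, so their premiums count toward their loads. Subtracting the two inequalities and summing over $t$,
$$
\bar R(a)\le\mathbb E\big[2\lambda(a)+\lambda(a^*)+Z_a\big]+2\sigma\le3\,\mathbb E\max_{a'}\lambda(a')+15N\sigma .
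$$
By (4), every load is at most $2\sqrt{N\beta_TT}$, which gives the first bound. Lemmas F.1 and C.3(ii) give the second. ∎

## G PROOFS FOR ROUNDED PRICES (SECTION 5.3)

**Proof of Theorem 6.** Write $\tilde w=g(w)$ and $\tilde w^t=g(w^t)$. Each $g_e$ is nondecreasing, and $x/\theta\le g_e(x)\le x$ for $x\ge0$.

**Stability and welfare.** Rule (3) satisfies the hypothesis of Lemma B.1, so $M_t=M[\tilde w^t]$ and it is stable. For nonnegative reported weights and any $M$,
$$w^t(M_t)\ge\tilde w^t(M_t)\ge\tilde w^t(M)\ge\kappa\,w^t(M).$$

**A unique benchmark.** Each $\tilde w_e$ is a positive rational multiple of $\sqrt{q_e}$. Square roots of distinct primes are linearly independent over $\mathbb Q$, so $\tilde w$ has a unique maximizer $M^\circ$. The slacks of $\pi[\tilde w]$ outside $M^\circ$ are then positive, and Lemma B.1 gives $S^*=\{M^\circ\}$.

**Few mistakes.** Since $w_e>0$ and we round down, there is an $\eta>0$ such that every $g_e$ is constant on $[w_e,w_e+\eta]$.

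Suppose that $\bar z_t=0$ and that $2b_t(e)\le\eta$ for all $e\in M_t$. By (6), $\tilde w^t\ge\tilde w$ on all pairs, with equality on $M_t$. Therefore
$$\tilde w(M_t)=\tilde w^t(M_t)\ge\tilde w^t(M^\circ)\ge\tilde w(M^\circ),$$
and $M_t=M^\circ$.

Let $K$ count the steps with $M_t\ne M^\circ$. A pair is used with width above $\eta/2$ at most $4\beta_T/\eta^2$ times. By Lemma C.1,
$$
\mathbb EK\le\frac{4NL\beta_T}{\eta^2}+4NL\sum_{t\ge1}t^{1-\alpha}=O(\log T).
$$

**Logarithmic regret.** Consider a step with $M_t(a)\ne M^\circ(a)$. Let $\ell$ be the remainder at this step of the pair $e=\{a,M^\circ(a)\}$, with $\ell=0$ if $M^\circ(a)=\emptyset$. By (3) and (6), the regret of $a$ at this step is at most $\ell+b_t(a,M_t(a))+\bar z_t$.

Since $\theta\le2$, the remainder of any pair $f$ is at most $(\tilde w^t_f)_+$. By (6), the negative parts of all the $\tilde w^t_f$ sum to at most $\bar z_t$. Hence
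$$
\ell\le\tilde w^t(M^\circ)+\bar z_t\le w^t(M_t)+\bar z_t\le w(M^*)+2\sum_{f\in M_t}b_t(f)+2\bar z_t .
$$
Over the $K$ steps, each pair contributes total width at most $2\sqrt{\beta_TK}$. By Jensen's inequality,
$$
\bar R(a)\le w(M^*)\,\mathbb EK+6NL\sqrt{\beta_T\,\mathbb EK}+3\,\mathbb EZ=O(\log T).
$$
This holds for every agent, so the rule is also fair. ∎
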